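# Applying Arbitrary Integer Matrices to Large Sparse Data Sets, with Faster Johnson-Lindenstrauss Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A Johnson-Lindenstrauss embedding multiplies $p$ given points in $\mathbb R^N$ by an $m\times N$ matrix with $m\le N$. If the matrix is dense and the points have $N^\sigma$ nonzero entries on average, the direct method needs $mN^\sigma$ operations per point. Fast matrix multiplication ignores the sparsity and needs about $N$. We show that
$$\mathcal O\big(m^{1-\sigma}N^{\sigma+\delta}\big)$$
operations per point suffice for **every** matrix and every $0\le\sigma\le1$. Here $\delta>0$ is arbitrary, all entries are integers of $\mathcal O(\log N)$ bits, and $p$ is at least a large, fixed power of $N$. The proof combines a difference identity with a locally decodable code to factor many copies of any matrix over a small finite field through a sparse matrix. It also gives a data structure for inner products. For fixed distortion, we further show that a Gaussian or Bernoulli embedding of optimal dimension can be applied to real data in time linear in the input and output size, up to a factor $m^\delta\log N$.

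## 1 Introduction – Johnson-Lindenstrauss Embeddings of Sparse Data

Dimension reduction is useful only if it costs less than the computation it is meant to accelerate. We consider the following standard notion.

**Definition (Johnson-Lindenstrauss Embedding).** A random matrix $A\in\mathbb R^{m\times N}$ is a $(p,\epsilon,\eta)$-JLE if, for each set $E\subseteq\mathbb R^N$ of $p$ points, the event
$$\big|\,\|Ax\|_2^2-\|x\|_2^2\,\big|\le\epsilon\|x\|_2^2\quad\text{for all }x\in E$$
has probability at least $1-\eta$.

Independent Gaussian or $\pm1$ entries, scaled by $m^{-1/2}$, give a JLE with the usual optimal dimension $m=\Theta(\epsilon^{-2}\log\frac p\eta)$ [1].

Bamberger and Krahmer [4] observed that the points of a large data set can be embedded more cheaply together than one by one. They first reduce the dimension with a structured matrix and then apply a dense matrix to all points by fast matrix multiplication. This costs about $N$ operations per point, which is close to the input size for dense data. For sparse data, such as word counts or neighborhoods in a graph, it can be far larger than both the input and the output. We ask how much simultaneous transformation can gain in this case.

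Throughout, $1\le m\le N$ and $N\ge2$. The points are the columns of an $N\times p$ matrix $X$, stored as lists of their nonzero entries, and $\operatorname{nnz}(X)$ is the number of these entries. Logarithms have base 2.

An *operation* is a memory access or an arithmetic operation on integers of $\mathcal O(\log N)$ bits. Longer words serve only as addresses, so nothing is gained by packing numbers into words of $\log p$ bits. We say so explicitly when we use exact real arithmetic instead.

## 2 Goals for the Transformation of Sparse Data

We pursue three goals for the computation of $AX$.

1. **Arbitrary matrices.** The algorithm should need no structure in $A$. It then preserves every property of the chosen embedding, and it also applies to maps learned from data.
2. **A gain at every density.** For $m=N^\mu$ and $N^\sigma$ nonzero entries per point, with any fixed $0<\mu,\sigma<1$, it should beat both $mN^\sigma$ and $N$ by a power of $N$.
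3. **Input-sparsity time.** Ideally, the total cost should be close to $\operatorname{nnz}(X)+pm$.

Our main result, Theorem 7, concerns integer entries of $\mathcal O(\log N)$ bits and $p\ge N^C$, where $C$ depends on $\delta$ and on the constant in the bit length. For every $\theta\in[0,1]$, it computes $AX$ with
$$\mathcal O\left(N^\delta\left(\left\lceil \frac{m}{\log p}\right\rceil^{\theta}\operatorname{nnz}(X)+p\,m^\theta N^{1-\theta}\right)\right)\tag{1}$$
operations.

The choice $\theta=1-\sigma$ gives the bound in the abstract and achieves the first two goals. For example, if $m=\sqrt N$ and each point has $\sqrt N$ nonzero entries, the cost per point drops from about $N$ to $N^{3/4+\delta}$. The choice $\theta=1$ achieves the third goal when $m=\mathcal O(\log p)$, as for JLEs of fixed distortion. We do not achieve the third goal for general $m$.

## 3 Existing Methods

The table lists costs up to logarithmic factors and factors $N^\delta$. In the rows on JLEs, $\eta$ is constant.

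| Method | Matrix | Per nonzero entry | Per point | Restriction |
|---|---|---|---|---|
| Direct | any | $m$ | $m$ | none |
| Lotti, Romani [8] | any | $1$ | $N$ | $p\ge m^C$ |
| Bamberger, Krahmer [4] | structured JLE | $1$ | $N$ | $\log p=\mathcal O_\epsilon(N^{1-\delta})$ |
| Kane, Nelson [7] | sparse JLE | $\epsilon^{-1}\log p$ | $m$ | none |
| Alman, Vassilevska Williams [2] | any integer | $m^{0.437}$ | $N/m^{0.063}$ | $p\ge N\ge m^{18}$ |
| Theorem 7 | any integer | $\lceil m/\log p\rceil^\theta$ | $m^\theta N^{1-\theta}$ | $p\ge N^C$ |

For $p$ much larger than $N$, the sparsity of [7] has been improved by at most a logarithmic factor in [6].

The closest earlier work is [2]. It is stated for the transposed problem of computing selected entries of a product $A^TZ$, and the table shows one point of its trade-off. It obtains a polynomial saving from an identity of Schönhage [9] by treating the terms shared among many outputs separately from the remaining ones. We take this idea from [2]. Its method is developed further in [11, 12], in particular for larger inner dimensions.

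These works also cover $p=N$, which our result does not, and we have not compared exponents with them for every shape. We know of no earlier bound, for arbitrary matrices of every shape, in which the cost per point approaches $m$ while the cost per nonzero entry stays polynomially below $m$. The new ingredient is a locally decodable code. It lets us use about as many different directions of summation as $A$ has columns.

## 4 A New Factorization I – Sharing Partial Sums

We first show that many weighted sums can be assembled from a smaller number of stored values, provided that they run in different directions of an array. The identity below can be viewed as one side of Schönhage's identity, applied repeatedly.

Fix positive integers $Q,K,r$ and let $\mathcal C=\{0,\dots,Q\}^K$. A *line* of direction $v\in[K]$ is a set of $Q+1$ points of $\mathcal C$ that differ only in coordinate $v$. Its *base point* is the one in which this coordinate is $0$.

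A *face* is a product $\omega=\omega_1\times\dots\times\omega_r\subseteq\mathcal C^r$ in which each factor is a line or a single point. Its *order* $\operatorname{ord}\omega$ is the number of point factors. Replacing each line factor by its base point gives a point $\omega^0\in\mathcal C^r$.

A *box* $\ell$ is a face of order $0$. The directions of its factors form its direction $u\in[K]^r$. For $w=(w_1,\dots,w_r)\in\mathcal C^r$, write
$$w[u]=(w_1(u_1),\dots,w_r(u_r)).$$
The boxes of direction $u$ partition $\mathcal C^r$, and $w\mapsto w[u]$ maps each of them bijectively onto $\{0,\dots,Q\}^r$.

There are $b=(K(Q+1)^{K-1})^r$ boxes. For $0\le\tau\le r$, the number of faces of order $\tau$ is
$$\binom r\tau(Q+1)^\tau\ \text{ in each box},\qquad\binom r\tau(Q+1)^\tau\,bK^{-\tau}\ \text{ in total}.\tag{2}$$
For a function $g$ on $\mathcal C^r$, put $\Sigma_\omega g=\sum_{w\in\omega}g(w)$.

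**Lemma 1 (Shared Partial Sums).** Let $F$ be a field and $0\le\tau\le r$. For each $u\in[K]^r$, let $f_u:\{0,\dots,Q\}^r\to F$ vanish whenever one of its arguments is $0$. Then there are linear forms $H_\omega$ on $F^{\mathcal C^r}$ and scalars $\gamma(\ell,\omega)$, determined by the family $(f_u)$, such that
$$\sum_{w\in\ell}f_u(w[u])\,g(w)=\sum_{\substack{\omega\subseteq\ell\\ \operatorname{ord}\omega=\tau}}\Big(H_\omega(g)+\gamma(\ell,\omega)\,\Sigma_\omega g\Big)\tag{3}$$
for every $u$, every box $\ell$ of direction $u$ and every $g:\mathcal C^r\to F$.

The important point is that $H_\omega$ does not depend on $\ell$.

*Proof.* Put $f(w)=\sum_{v\in[K]^r}f_v(w[v])$. Fix a box $\ell$ of direction $u$. For $w\in\ell$ and $J\subseteq[r]$, obtain $w^J$ by replacing $w_i$ with the base point of $\ell_i$ for all $i\in J$. We claim that
$$\sum_{J\subseteq[r]}(-1)^{|J|}f(w^J)=f_u(w[u]).\tag{4}$$
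Consider the contribution of one $f_v$. If $v\ne u$, choose $i$ with $v_i\ne u_i$. Coordinate $v_i$ is constant on $\ell_i$, so the terms for $J\not\ni i$ and $J\cup\{i\}$ cancel. If $v=u$, every term with $J\ne\emptyset$ has an argument equal to $0$ and vanishes. This proves (4).

For fixed $J$, the faces $\varphi\subseteq\ell$ whose line factors are exactly at the positions in $J$ partition $\ell$. On such a face, $w^J=\varphi^0$. Multiplying (4) by $g(w)$ and summing over $w\in\ell$ therefore gives
$$\sum_{w\in\ell}f_u(w[u])\,g(w)=\sum_{\varphi\subseteq\ell}\chi(\varphi)\,\Sigma_\varphi g,\qquad\chi(\varphi)=(-1)^{r-\operatorname{ord}\varphi}f(\varphi^0).\tag{5}$$
The sum runs over all faces in $\ell$, and $\chi(\varphi)$ does not depend on $\ell$. We split it according to the order of $\varphi$.

*Order less than $\tau$.* Splitting the first $\tau-\operatorname{ord}\varphi$ line factors of $\varphi$ into points partitions $\varphi$ into faces $\omega$ of order $\tau$. Hence $\Sigma_\varphi g$ is a sum of values $\Sigma_\omega g$. Collecting their coefficients defines $\gamma(\ell,\omega)$.

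*Order at least $\tau$.* For a face $\omega$ of order $\tau$, let $i(\omega)$ be the position of its last point factor, with $i(\omega)=0$ if $\tau=0$. Let $\mathcal D(\omega)$ be the set of faces $\varphi\subseteq\omega$ with $\varphi_i=\omega_i$ for all $i\le i(\omega)$. Define
$$H_\omega(g)=\sum_{\varphi\in\mathcal D(\omega)}\chi(\varphi)\,\Sigma_\varphi g .$$
All faces in $\mathcal D(\omega)$ have order at least $\tau$. Conversely, a face $\varphi\subseteq\ell$ of order at least $\tau$ lies in $\mathcal D(\omega)$ for exactly one $\omega\subseteq\ell$ of order $\tau$. This $\omega$ has the first $\tau$ point factors of $\varphi$, and the lines of $\ell$ in all other positions. Thus the forms $H_\omega(g)$ account for each remaining term of (5) exactly once. ∎

## 5 A New Factorization II – Making the Data Independent

Lemma 1 does not yet handle independent vectors, because boxes of different directions overlap in the same array $g$. We therefore store a separate array for each direction and encode these arrays together. We use the classical decoding of Reed-Muller codes along lines; see [10].

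**Lemma 2 (Decoding Along Lines).** Let $d,h$ be positive integers and $F$ a field with more than $dh$ elements. Let $\Lambda\subseteq F$ have $h$ elements and $T\subseteq F\setminus\{0\}$ have $dh$ elements. There are functions $\psi_v:F^d\to F$ for $v\in\Lambda^d$ and scalars $\lambda_t$ for $t\in T$ such that
$$\sum_{t\in T}\lambda_t\,\psi_v(u+tj)=\begin{cases}1&v=u,\\0&v\ne u\end{cases}\qquad\text{for all }u,v\in\Lambda^d,\ j\in F^d.$$

*Proof.* Let $\psi_v$ be the product of univariate Lagrange polynomials that equals $1$ at $v$ and $0$ elsewhere on $\Lambda^d$. Its total degree is $d(h-1)<|T|$. Choose the interpolation coefficients $\lambda_t$ with $\sum_t\lambda_tR(t)=R(0)$ for all polynomials $R$ of degree less than $|T|$. Apply this to $R(t)=\psi_v(u+tj)$. ∎

We write $I_b\otimes A$ for the block diagonal matrix with $b$ copies of $A$. It transforms $b$ points at once. In the next statement we also allow $N=1$.

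**Proposition 3.** Fix $d\ge1$. Let $1\le m\le N$ and $\theta\in[0,1]$. Let $h$ be the least of the numbers $6,6^2,6^3,\dots$ with $h^d\ge N$, so that $h\le6N^{1/d}$. Let $F$ be a field with $q>dh$ elements. There are integers
$$b\le(6^dN)^{2\cdot6^d},\qquad L=\mathcal O_d\big(m^\theta N^{2/d}\big),\qquad n\le L\,b\,q^dN^{-\theta},$$
a matrix $S\in\{0,1\}^{n\times bN}$ with $L$ ones per column, and a matrix $B\in F^{bm\times n}$ with the following property. For every $A\in F^{m\times N}$ there are matrices $B_A$ and $S_A$ such that
$$I_b\otimes A=B_AS+BS_A,\tag{6}$$
and $S_A$ is zero wherever $S$ is zero. For fixed $d$, all four matrices can be computed in time polynomial in $N$ and $q$.

*Proof. Parameters.* Write $h=6^r$ and put
$$K=6^d,\qquad Q=\lceil m^{1/r}\rceil,\qquad\tau=\lceil\theta r\rceil.$$
Then $N\le K^r=h^d\le KN$ and $Q\le K$. We use Section 4 with these parameters and make three identifications.

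- The directions $[K]^r$ are identified with the set $\Lambda^d$ of Lemma 2.
- The row indices of $A$ are identified with a subset of $\{1,\dots,Q\}^r$. A vector in $F^m$ thus becomes a function on $\{0,\dots,Q\}^r$, extended by zero.
- The column indices of $A$ are identified with a subset of $F^d$. We write $a_j$ for column $j$ and put $a_j=0$ for the other $j\in F^d$.

The $b$ copies of $A$ are indexed by the boxes.

*Encoding.* We establish the transpose of (6). Let $z=(z_\ell)_\ell$ consist of one vector $z_\ell\in F^m$ for each box. The entries of $(I_b\otimes A)^Tz$ are the inner products $\langle a_j,z_\ell\rangle$.

For each direction $u$, define an array on $\mathcal C^r$ by
$$z^{(u)}(w)=z_\ell(w[u]),\qquad\text{where }\ell\text{ is the box of direction }u\text{ containing }w.$$
For $y\in F^d$, put $g_y=\sum_v\psi_v(y)z^{(v)}$. By Lemma 2,
$$z^{(u)}=\sum_{t\in T}\lambda_t\,g_{u+tj}\qquad\text{for all }u\text{ and }j.\tag{7}$$

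*Sharing.* For each pair $(t,y)\in T\times F^d$, apply Lemma 1 to the family
$$f_v=a_{(y-v)/t}\qquad(v\in\Lambda^d).$$
Call the resulting forms and scalars $H^{t,y}_\omega$ and $\gamma^{t,y}(\ell,\omega)$.

Now fix a column $j$ and a box $\ell$ of direction $u$. Write $y_t=u+tj$. In the family belonging to $(t,y_t)$, the member $f_u$ equals $a_j$ for every $t$. Hence (7) and (3) give
$$\begin{aligned}\langle a_j,z_\ell\rangle&=\sum_{t\in T}\lambda_t\sum_{w\in\ell}a_j(w[u])\,g_{y_t}(w)\\&=\sum_{t\in T}\ \sum_{\substack{\omega\subseteq\ell\\\operatorname{ord}\omega=\tau}}\Big(\lambda_tH^{t,y_t}_\omega(g_{y_t})+\gamma^{t,y_t}(\ell,\omega)\,\lambda_t\Sigma_\omega g_{y_t}\Big).\end{aligned}\tag{8}$$

*The matrices.* Index the rows of $S$ and $S_A$ by the triples $(t,y,\omega)$ with $\operatorname{ord}\omega=\tau$. In column $(\ell,j)$, put a $1$ in $S$ at every triple $(t,y_t,\omega)$ occurring in (8). Put $\gamma^{t,y_t}(\ell,\omega)$ at the same position of $S_A$. Define $B_A$ and $B$ by
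$$(B_A^Tz)_{t,y,\omega}=\lambda_tH^{t,y}_\omega(g_y),\qquad(B^Tz)_{t,y,\omega}=\lambda_t\Sigma_\omega g_y.$$
Both expressions are linear in $z$, and neither $S$ nor $B$ depends on $A$. Equation (8) says that $(I_b\otimes A)^T=S^TB_A^T+S_A^TB^T$, which is (6).

*Sizes.* By (2),
$$L=dh\binom r\tau(Q+1)^\tau,\qquad n=L\,b\,q^dK^{-\tau}.$$
We have $K^\tau\ge K^{\theta r}\ge N^\theta$, which gives the bound on $n$. Moreover, $Q+1\le3m^{1/r}$ and $m^{\tau/r}\le m^\theta m^{1/r}\le Km^\theta$. Therefore
$$L\le dh\cdot2^r3^rKm^\theta=dKh^2m^\theta\le36\,dK\,m^\theta N^{2/d}.$$
Finally, $b\le(K+1)^{Kr}\le K^{2Kr}\le(KN)^{2K}$. For fixed $d$, all index sets have size polynomial in $N$ and $q$, so the defining formulas can be evaluated in polynomial time. ∎

This gives the following structural result.

**Theorem 4 (Sparse First Stage).** For every finite field $F_0$ and every $\delta>0$, there is a constant $C$ with the following property. For all $m\le N$, $\theta\in[0,1]$ and $A\in F_0^{m\times N}$, there are $b\le N^C$ and a factorization
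$$I_b\otimes A=B'S'$$
over $F_0$ in which $S'$ has at most $Cb\,m^\theta N^{1-\theta+\delta}$ rows and at most $Cm^\theta N^\delta$ nonzero entries per column.

*Proof.* Take $d=\lceil3/\delta\rceil$, and let $F$ be the smallest extension of $F_0$ with more than $dh$ elements. Then $q^d=\mathcal O(N)$, and $F$ has degree $e=\mathcal O(\log N)$ over $F_0$. Stacking the matrices in (6) gives $I_b\otimes A=\tilde B\tilde S$ over $F$, where $\tilde S$ has $2n$ rows and at most $2L$ nonzero entries per column.

Choose a basis $\xi_1=1,\xi_2,\dots,\xi_e$ of $F$ over $F_0$, and let $\pi$ be its first coordinate function. Write $\tilde S=\sum_i\xi_iS_i$ with $S_i$ over $F_0$. Applying $\pi$ entrywise yields $I_b\otimes A=\sum_i\pi(\xi_i\tilde B)S_i$. Stack the $S_i$ to obtain $S'$. ∎

It is essential to take many copies. Over $\mathbb F_2$, there are at most $2^{mN/2}N^{LN}$ products $B'S'$ of size $m\times N$ in which $S'$ has $\lfloor N/2\rfloor$ rows and at most $L$ nonzero entries per column. For $L\le m/(4\log N)$, this is at most a fraction $2^{-mN/4}$ of all matrices. So for a single copy of a typical matrix, even halving the dimension requires nearly $m$ entries per column.

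## 6 Speeding Up the Product Using Fast Matrix Multiplication

The matrices $B$ and $B_A$ are dense. However, their size is polynomial in $N$, and they are the same for every group of $b$ points. As in [4], we can therefore apply them to all groups together.

**Proposition 5 (Lotti, Romani [8]).** For every $\delta>0$, there is a $\kappa=\kappa(\delta)$ such that an $n\times n$ matrix can be multiplied by an $n\times P$ matrix with $\mathcal O(n^{1+\delta}P+n^\kappa)$ arithmetic operations.

This follows from their theorem that the exponent $\omega(1,1,s)$ for multiplying $n\times n$ by $n\times n^s$ matrices satisfies $\omega(1,1,s)-s\to1$. One cuts the second matrix into blocks of $n^s$ columns for a sufficiently large fixed $s$.

The algorithm applies a fixed identity with rational coefficients recursively to depth $\mathcal O(\log n)$. After clearing denominators, it adds only $\mathcal O(\log n)$ bits to integer inputs. We use it over prime fields by computing over the integers and reducing afterwards.

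The next lemma gives the factor $\log p$ in (1). It is the method of Arlazarov, Dinic, Kronrod and Faradžev [3], with their table of values replaced by Proposition 5.

**Lemma 6 (Short Columns).** Let $D$ be a $k\times n$ matrix with $n\ge2$, and let $Y$ be an $n\times P$ matrix. For every $\delta>0$, the product $DY$ can be computed with
$$\mathcal O\big(k^\delta(\operatorname{nnz}(Y)+kP)+n^kk^{\kappa(\delta)}\big)$$
arithmetic operations and memory accesses.

*Proof.* Cut each column of $Y$ into pieces of $k$ index-value pairs, padding the last piece with zero values. There are at most $\operatorname{nnz}(Y)/k+P$ pieces. Group them by their index sequence in $[n]^k$, using a complete $n$-ary tree of depth $k$. This costs $\mathcal O(k)$ per piece and $\mathcal O(n^k)$ for the tree.

All pieces in one group are multiplied by the same $k\times k$ matrix of columns of $D$. By Proposition 5, this costs $\mathcal O(k^{1+\delta})$ per piece and $\mathcal O(k^\kappa)$ per group. Finally, add each result to the output column it belongs to. ∎

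We can now prove the main result.

**Theorem 7 (Main Result).** For all $\delta>0$ and $c\ge1$, there is a constant $C$ with the following property. Let $m\le N$, $p\ge N^C$ and $\theta\in[0,1]$. Let $A\in\mathbb Z^{m\times N}$ and $X\in\mathbb Z^{N\times p}$ have entries of absolute value at most $N^c$. Then $AX$ can be computed exactly and deterministically with
$$\mathcal O_{\delta,c}\left(N^\delta\left(\left\lceil \frac m{\log p}\right\rceil^\theta\operatorname{nnz}(X)+p\,m^\theta N^{1-\theta}\right)\right)$$
operations, including all preprocessing of $A$.

*Proof. Blocks and primes.* Let $d=\lceil8/\delta\rceil$, and let $k\in[m]$ be chosen below. Put $m_1=\lceil m/k\rceil$ and $N_1=\lceil N/k\rceil$. After padding with zeros, $A$ consists of $k^2$ blocks $A_{\alpha\beta}$ of size $m_1\times N_1$. We apply Proposition 3 to these blocks, and $h,b,L,n$ refer to this size.

The entries of $AX$ have absolute value at most $N^{2c+1}$. Take consecutive primes $q>dh$ until their product exceeds $2N^{2c+1}$. There are $\mathcal O(\log N)$ of them, and Chebyshev's estimate gives $q=\mathcal O(h\log^2N)$ for each. By the Chinese remainder theorem, it suffices to compute $AX$ over each $\mathbb F_q$.

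Since $q^d=\mathcal O(N_1\log^{2d}N)$, $km_1\le2m$ and $kN_1\le2N$, Proposition 3 gives
$$L=\mathcal O\big(m_1^\theta N^{\delta/4}\big),\qquad kn=\mathcal O\big(b\,m^\theta N^{1-\theta+\delta/4}\log^{2d}N\big).\tag{9}$$
Put $n^*=\max\{kbm_1,2kn\}$. Since $m\le m^\theta N^{1-\theta}$, this number obeys the same bound as $kn$.

There is a constant $C_0=C_0(\delta,c)$ such that, for every choice of $k$, the quantity $N^{C_0}$ bounds $n^*$, $nkbN_1$ and the cost of constructing all factorizations. We take
$$C=\max\Big\{2C_0,\ C_0\,\kappa\big(\tfrac{\delta}{2C_0}\big)\Big\},\qquad k=\min\Big\{m,\Big\lfloor\frac{\log p}{2C_0\log N}\Big\rfloor\Big\}.$$
Then $k\ge1$, $p\ge b$, $N^{C_0k}\le\sqrt p$, and
$$m_1=\mathcal O\big(\lceil m/\log p\rceil\log N\big).\tag{10}$$

*The algorithm.* Divide the points into $P=\lceil p/b\rceil\le2p/b$ groups of $b$ points, padding with zero points. For one group, let $x_\beta\in\mathbb F_q^{bN_1}$ collect the $\beta$-th blocks of its points. By (6), the $\alpha$-th blocks of their images are
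$$\sum_\beta(I_b\otimes A_{\alpha\beta})x_\beta=\sum_\beta B_{A_{\alpha\beta}}v_\beta+Bv'_\alpha,\tag{11}$$
where $v_\beta=Sx_\beta$ and $v'_\alpha=\sum_\beta S_{A_{\alpha\beta}}x_\beta$. We evaluate this in three steps.

1. Compute all $v_\beta$ directly. Over all groups, this costs $\mathcal O(L\operatorname{nnz}(X)+Pkn)$.

2. To compute the $v'_\alpha$, form the matrix $D$ with $k$ rows and $nkbN_1$ columns given by
$$D[\alpha,(\rho,\beta,e)]=S_{A_{\alpha\beta}}[\rho,e].$$
For each group and each $\rho\in[n]$, form the vector whose entry at $(\rho,\beta,e)$ is $x_\beta[e]$ when $S[\rho,e]=1$, and which is zero elsewhere. Each $S_{A_{\alpha\beta}}$ vanishes wherever $S$ does, so the product of $D$ with this vector is $(v'_\alpha[\rho])_{\alpha\in[k]}$.

   There are $Pn$ such vectors. They have at most $L\operatorname{nnz}(X)$ nonzero entries altogether and can be listed in the time of Step 1. Apply Lemma 6 with $\delta/2$. Its last term is at most $\sqrt p\,(\log p)^{\kappa(\delta/2)}=\mathcal O(p)$. This step therefore costs
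$$\mathcal O\big(N^{\delta/2}(L\operatorname{nnz}(X)+Pkn)+p\big).$$

3. The right-hand sides of (11) are obtained from $(v,v')$ by a single matrix of size $kbm_1\times2kn$, common to all groups. Pad it to size $n^*\times n^*$ and apply Proposition 5 with $\delta/(2C_0)$. By the choice of $C$, this costs $\mathcal O(N^{\delta/2}Pn^*+p)$.

Insert (9) and (10), and sum over the primes. The remaining powers of $\log N$, including those for Chinese remaindering, are $\mathcal O(N^{\delta/4})$. This proves the bound. ∎

The transposed factorization gives a data structure of the type studied in [2].

**Theorem 8 (Inner Products).** For all $\delta>0$ and $c\ge1$, there is a constant $C$ with the following property. Let $m\le N$, $p\ge N^C$ and $\theta\in[0,1]$. Given vectors $a_1,\dots,a_N$ and $z_1,\dots,z_p$ in $\mathbb Z^m$ with entries of absolute value at most $N^c$, one can build a data structure with $\mathcal O(p\,m^\theta N^{1-\theta+\delta})$ operations that returns any $\langle a_j,z_i\rangle$ with $\mathcal O(m^\theta N^\delta)$ operations.

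*Proof.* Use the parameters and primes of the preceding proof with $k=1$. For each prime and each group $z$ of $b$ vectors, store $B_A^Tz$ and $B^Tz$. These are computed for all groups together as in Step 3. Also store the columns of $S$ and $S_A$ as lists. By (8), a query reads $2L$ stored values for each prime. The bounds follow from (9). ∎

Finally, we return to embeddings.

**Corollary 9 (Fast Simultaneous JLE).** Fix $\delta>0$ and $c\ge1$. Let $p\ge2$, $\eta\ge1/p$ and $m=\Theta(\epsilon^{-2}\log\frac p\eta)\le N$.

(a) Let $p\ge N^{C(\delta,c)}$, and let the points have integer entries of absolute value at most $N^c$. For every $\theta\in[0,1]$, the Bernoulli JLE can be applied to all points, up to its scalar normalization, with
$$\mathcal O\big(N^\delta(\epsilon^{-2\theta}\operatorname{nnz}(X)+p\,m^\theta N^{1-\theta})\big)$$
operations.

(b) For arbitrary real points and every $p\ge2$, the Gaussian or Bernoulli JLE can be applied to all points with
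$$\mathcal O\big(m^\delta(\epsilon^{-2}\log N\cdot\operatorname{nnz}(X)+pm)\big)$$
operations in exact real arithmetic.

*Proof.* Part (a) is Theorem 7, since $m=\mathcal O(\epsilon^{-2}\log p)$.

For (b), if $p<N^2$, then $m=\mathcal O(\epsilon^{-2}\log N)$ and the direct method suffices. Otherwise let $k=\min\{m,\lfloor\log p/(2\log N)\rfloor\}$. Cut the matrix into $\lceil m/k\rceil=\mathcal O(\epsilon^{-2}\log N)$ blocks of at most $k$ rows, and apply Lemma 6 to each. Its last term is $N^kk^\kappa=\mathcal O(p)$. ∎

Part (b) needs only Lemma 6. For fixed $\epsilon$ and $p=\exp(\Theta(N^\mu))$ with $0<\mu<1$, it embeds points with $N^\mu$ nonzero entries in $\mathcal O(N^{\mu+\delta})$ operations each. The bounds of [7] and [4] are about $N^{2\mu}$ and $N$, respectively.

Part (a) also helps when $\epsilon$ is small. Let $\epsilon=N^{-1/4}$, let $p\ge N^C$ be polynomial in $N$, and let each point have $N^{3/4}$ nonzero entries. Then a sparse JLE and a transform of the dense vectors both cost about $N$ per point. Taking $\theta=1/4$ gives $\mathcal O(N^{7/8+\delta})$.

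Part (a) can also be used for real data. Scale each nonzero point so that its largest entry has absolute value $N^c$, round towards zero, and undo the scaling afterwards. The normalized Bernoulli matrix has norm at most $\sqrt N$, so the error in the image of $x$ is at most $N^{1-c}\|x\|_2$.

## 7 Discussion

On a sufficiently large data set, an arbitrary matrix admits the same two stages as a designed embedding: a sparse reduction to an intermediate dimension, followed by a dense matrix applied to all points together. The result has the following restrictions.

- The exponent $C$ obtained from our proof is at least exponential in $1/\delta$. The algorithm is not practical, and it gives nothing when $p$ and $N$ are comparable.
- Theorem 7 is proved for integers of $\mathcal O(\log N)$ bits, not for exact real arithmetic. Lemma 1 holds over every field, but Proposition 3 needs a finite field so that $F^d$ is not much larger than the set of directions.
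- We prove no matching lower bound.

The main remaining question is the third goal. For polynomial $p$ and arbitrary $m\le N$, can $AX$ be computed with $\mathcal O(N^\delta(\operatorname{nnz}(X)+pm))$ operations? This would follow from an efficiently computable version of Theorem 4 with about $bm$ rows and only $N^\delta$ nonzero entries per column.
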